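# Sample Complexity of Conditional Counterfactual Causal Effect for Individual Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional counterfactual causal effect (CCCE) attributes an individual's outcome to a set of causes, with that individual's record as evidence. It is identifiable for binary variables with a known causal order, independent noises and monotone mechanisms. We ask how many individuals must be observed before it can be estimated for a new one.

Under these assumptions and positivity, suppose that each of $m$ variables has at most $d$ unknown parents. We show that $O(\kappa m(2^d+d\log m)/\varepsilon^2)$ records give mean absolute error $\varepsilon$, where $\kappa$ is the second moment of an inverse probability weight. In the worst case this is optimal up to an absolute constant, provided that $3\le d<m/2$, $\kappa\ge2$ and $\varepsilon\sqrt d$ is below an absolute constant.

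Without sparsity, the cost depends on the evidence. For a randomized cause and uniform covariates, $\exp(O(\sqrt m\log m))$ records suffice at any fixed accuracy if the evidence omits the mediators. If it includes them, then in the worst case no estimator improves by a fixed margin on the constant guess $1/2$ for treated individuals until it has $2^{\Omega(m)}$ records. This remains true if experiments are allowed and the effect of every intervention on the outcome is known.

## 1 INTRODUCTION

Attribution is usually wanted for one individual, but it has to be learned from others. Suppose that a user sees an advertisement, visits several product pages, and buys an item. To judge whether the advertisement caused the purchase, a platform would like to use the user's profile and all of these visits. Yet a detailed record has probably never occurred before. We therefore need to know how far the records of other users determine the answer for this one.

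For one cause and one effect, the standard measure is the probability of necessity [Pearl, 2009]. Lu et al. [2023] extended it to several causes that affect each other. Zhao et al. [2023] introduced CCCE, which treats a set of causes jointly and accepts any set of variables as evidence, and they identified it under no confounding and monotonicity. Their method needs only a causal order. However, its formulas contain products of ratios of conditional probabilities, with one factor for each intermediate variable, and identification does not say how estimation errors accumulate in such products. There is some reason for optimism, since monotone functions of $b$ uniform bits can be learned from $\exp(O(\sqrt b\log b))$ examples, far fewer than $2^b$ [Bshouty and Tamon, 1996].

In this paper, we study the sample complexity of CCCE in positive monotone models with independent noises. We find that monotonicity prevents errors from accumulating. The mean error of a fitted CCCE is bounded by the Hellinger error of the fitted distribution, times a factor that depends only on overlap. This leads to the minimax rate for sparse graphs.

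On the other hand, monotonicity does not remove the curse of dimensionality. We construct models in which the mediators almost reveal whether the cause mattered for an individual, but learning to interpret them takes exponentially many records.

Section 2 gives the notation and reviews earlier results. Section 3 defines the estimator and its error. Upper bounds are in Section 4, lower bounds in Section 5, and final remarks in Section 6. All proofs are in the supplementary material at the end.

## 2 PRELIMINARY

### 2.1 NOTATION

Let $\mathbf V=(V_1,\dots,V_m)=(X_1,\dots,X_p,Y,\mathbf Z)$ be binary variables in a known causal order. Here $\mathbf X$ contains the causes, $Y$ is the outcome, and $\mathbf Z$ contains any later variables. They are generated by $V_j=f_j(\mathbf V_{<j},\epsilon_j)$. Let $d_j$ be the number of parents of $V_j$, and let $P$ be the law of $\mathbf V$.

Fix a nonempty $\mathbf S\subseteq\{1,\dots,p\}$. For $t\in\{0,1\}$, let $Y_t$ be the potential outcome when every cause in $\mathbf X_{\mathbf S}$ is set to $t$. For evidence $\mathbf W\subseteq\mathbf V$, the CCCE of Zhao et al. [2023] is
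$$\tau(\mathbf w)=\mathrm E(Y_1-Y_0\mid\mathbf W=\mathbf w).$$

For a positive law $A$, write $A_j(\mathbf v_{<j})=A(V_j=1\mid\mathbf v_{<j})$. We use
$$\mathrm{TV}(A,B)=\tfrac12\sum|A-B|,\qquad H^2(A,B)=\sum(\sqrt A-\sqrt B)^2,$$
and the standard inequalities $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{TV}^2\le\mathrm{KL}/2$ [Tsybakov, 2009]. Logarithms are natural.

### 2.2 RELATED ESTIMATION RESULTS

Li et al. [2022] gave sample sizes for estimating bounds on probabilities of causation with one treatment. Dawid et al. [2024] studied how mediators improve such bounds when the distribution is known. The closest work is Zhou and Sun [2026]. They obtained sharp attribution bounds given a complete record, together with root-$n$ estimators and confidence intervals. Their rates are for a fixed model and a fixed record. To our knowledge, the optimal dependence on the number of variables has not been determined.

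Finite-sample guarantees are available for learning Bayesian networks [Bhattacharyya et al., 2021] and their interventional distributions [Bhattacharyya et al., 2020]. A direct way to pass to counterfactuals is to couple the true and fitted mechanisms one at a time. Beiglböck and Zona [2025] showed that the best stepwise coupling of two laws fails with probability at most $\sqrt{m\,\mathrm{KL}/2}$, and that the factor $\sqrt m$ is sharp. This route leads to sample sizes quadratic in $m$. Theorem 1 below avoids that factor.

## 3 DEFINITION OF THE ESTIMATOR AND ITS ERROR

A fitted distribution need not be monotone, and then the identification formulas of Zhao et al. [2023] may contain negative weights. We use the following extension, which is the binary case of the Knothe–Rosenblatt construction of counterfactuals (see De Lara and Ganassali [2025]).

**Definition 1** (Threshold plug-in). *For a positive law $Q$, its threshold model is $V_j=\mathbf 1\{U_j\le Q_j(\mathbf V_{<j})\}$, where $\mathbf U$ is uniform on $[0,1]^m$. We write $\tau_Q$ for the CCCE in this model.*

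The noise values that produce a record $\mathbf v$ form a box $\mathrm{Box}_Q(\mathbf v)$ of volume $Q(\mathbf v)$. Thus $\tau_Q(\mathbf v)$ can be simulated by drawing $\mathbf U$ from this box and running the model under both interventions.

**Definition 2** (Attribution error). *The error of an estimate $\hat\tau$ with evidence $\mathbf W$ is*
$$\mathrm{Err}(\hat\tau)=\sum_{\mathbf w}P(\mathbf w)\,|\hat\tau(\mathbf w)-\tau(\mathbf w)|.$$

This is the mean absolute error for a new individual. Unless stated otherwise, $\hat\tau$ is computed from $n$ independent complete records.

## 4 UPPER BOUNDS FOR CONDITIONAL COUNTERFACTUAL CAUSAL EFFECT

After stating the assumptions, we bound the error of an arbitrary fit (Section 4.2). We then treat sparse graphs (Section 4.3) and evidence that omits the mediators (Section 4.4).

### 4.1 ASSUMPTIONS

**Assumption 1** (No confounding). *The noises $\epsilon_1,\dots,\epsilon_m$ are mutually independent.*

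**Assumption 2** (Monotonicity). *For $j\le p+1$, the mechanism $f_j$ is nondecreasing in $\mathbf v_{<j}$.*

**Assumption 3** (Positivity). *$P(\mathbf v)>0$ for all $\mathbf v$.*

The mechanisms of $\mathbf Z$ need not be monotone. Positivity enters our bounds only through the overlap coefficient
$$\kappa_{\mathbf S}=\max_{t\in\{0,1\}}\mathrm E\,w_t(\mathbf V)^2,\qquad w_t(\mathbf v)=\prod_{j\in\mathbf S}\frac{\mathbf 1\{v_j=t\}}{P(V_j=t\mid\mathbf v_{<j})}.$$
Since $\mathrm Ew_t=1$, we have $\kappa_{\mathbf S}\ge1$. A single cause assigned by a fair coin has $\kappa_{\mathbf S}=2$.

The first lemma restates the identification result of Zhao et al. [2023].

**Lemma 1.** *Under Assumptions 1–3, $\tau=\tau_P$.*

### 4.2 ERROR OF THE CCCE OF A FITTED DISTRIBUTION

For positive laws $A$ and $B$ on the same binary cube, let $\Phi_{AB}$ send each $\mathrm{Box}_A(\mathbf v)$ onto $\mathrm{Box}_B(\mathbf v)$ by the coordinatewise increasing affine map. A *hybrid* of $A$ and $B$ is a law whose conditional probability at each history equals that of $A$ or that of $B$. Let $A^\vee$ and $A^\wedge$ be the hybrids that always take the larger and the smaller value.

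**Lemma 2.** *(a) The laws of $\Phi_{AB}(\mathbf U)$ and $\mathbf U$ are at total variation distance $\mathrm{TV}(A,B)$.*

*(b) For every nonincreasing $\{0,1\}$-valued function $F$,*
$$\Pr\{F(\Phi_{AB}(\mathbf U))\ne F(\mathbf U)\}\le\mathrm{TV}(A,A^\vee)+\mathrm{TV}(A,A^\wedge).$$

The next lemma is the Pythagorean lemma of communication complexity [Bar-Yossef et al., 2004], written for hybrids.

**Lemma 3.** *Every hybrid $R$ of $P$ and $Q$ satisfies $H^2(P,R)\le2H^2(P,Q)$.*

Lemma 2 replaces errors of mixed signs by two perturbations, each acting in one direction. Lemma 3 shows that both perturbations stay close to the truth. Together they give the following bound.

**Theorem 1.** *Under Assumptions 1–3, for every positive law $Q$, every $\mathbf S$ and every $\mathbf W\subseteq\mathbf V$,*
$$\mathrm{Err}(\tau_Q)\le30\sqrt{\kappa_{\mathbf S}}\;H(P,Q).$$

Note that $Q$ need not be monotone or have the correct graph.

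With evidence $\mathbf X$, Zhao et al. [2023, Theorem 1] identify CCCE without monotonicity of $Y$. Our bound does need it. Let a fair coin $T$ be the cause, followed by $r$ mediators with sum $N$, and let $\Pr(Y=1\mid\mathbf X)=\frac12+\frac14(-1)^N$. Under $P$ the mediators are independent fair coins. Under $Q$ their success probability drops by $1/(4r)$ when $T=0$. Then $H^2(P,Q)\le1/(8r)$ and $\tau=0$. However, $|\tau_Q|=\frac14\{1-(1-1/r)^N\}$ when $T=1$, so the error is at least $(1-e^{-1/2})/8$ for every $r$.

### 4.3 ESTIMATION OF THE CCCE ON SPARSE GRAPHS

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) If the graph is known, let $\hat Q$ be fitted by conditional frequencies with add-one smoothing. For all $\mathbf S$ and $\mathbf W$,*
$$\mathrm E\,\mathrm{Err}(\tau_{\hat Q})\le30\Big(\frac{\kappa_{\mathbf S}}{n}\sum_j2^{d_j}\Big)^{1/2}.$$

*(b) There is a fit $\hat Q$ that uses only the causal order and satisfies, for all $\mathbf S$ and $\mathbf W$,*
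$$\mathrm E\,\mathrm{Err}(\tau_{\hat Q})\le60\Big(\frac{\kappa_{\mathbf S}}{n}\sum_j(2^{d_j}+d_j\log m)\Big)^{1/2}.$$

One fit serves all sets of causes and all evidence. The bounds involve neither the depth of the graph nor the probability of the individual's record.

### 4.4 ESTIMATION OF THE CCCE WITHOUT MEDIATORS IN THE EVIDENCE

We now drop sparsity. Let $\mathcal N(b,r)$ be the class of models that satisfy Assumptions 1–3 with order
$$(C_1,\dots,C_b,\;T,\;M_1,\dots,M_r,\;Y),$$
where the covariates $\mathbf C$ and the cause of interest $T$ are independent fair coins. Thus $p=b+r+1$ and $\mathbf X_{\mathbf S}=\{T\}$. The low-degree argument of Bshouty and Tamon [1996] gives a benchmark for this class.

**Theorem 3.** *Let $\mathbf W=(\mathbf C,T,Y)$ and $k=\lceil2\sqrt b/\varepsilon^2\rceil$. If $n\ge16(b+1)^k/\varepsilon^2$, some estimator has $\mathrm E\,\mathrm{Err}\le\varepsilon$ throughout $\mathcal N(b,r)$, for every $r$.*

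## 5 LOWER BOUNDS FOR CONDITIONAL COUNTERFACTUAL CAUSAL EFFECT

In this section $\mathbf Z=\varnothing$, and the evidence is the complete record.

### 5.1 SPARSE GRAPHS

Let $\mathbf S=\{\lfloor p/2\rfloor+1\}$. Let $\mathcal M(p,d,\kappa)$ be the class of models that satisfy Assumptions 1–3 with all $d_j\le d$ and $\kappa_{\mathbf S}\le\kappa$.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for $3\le d\le p/2$, $\kappa\ge2$, $n\ge1$ and $\Lambda=\kappa p(2^d+d\log p)$,*
$$c_0\min\Big\{\frac1{\sqrt d},\sqrt{\frac\Lambda n}\Big\}\le\inf_{\hat\tau}\sup_{\mathcal M(p,d,\kappa)}\mathrm E\,\mathrm{Err}(\hat\tau)\le70\sqrt{\frac\Lambda n}.$$
*For a suitable known graph of in-degree at most $d$, the same bounds hold with $\Lambda=\kappa p2^d$.*

Hence the sample complexity is $\Theta(\Lambda/\varepsilon^2)$ whenever $\varepsilon<c_0/\sqrt d$.

### 5.2 MEDIATORS AS EVIDENCE

The accuracy required in Theorem 4 increases with $d$. At a fixed accuracy, one might still hope for a saving like that in Theorem 3. The next result excludes this.

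We allow the estimator to experiment. Each of its $n$ records comes from a fresh individual, either observed passively or under an intervention chosen from the earlier records.

**Theorem 5.** *Let $r$ be odd. Each statement below holds on a subfamily of $\mathcal N(b,r)$ whose members share $P(Y=1\mid\mathbf X)$ and, under every intervention, the law of $Y$ given $\mathbf C$.*

*(a) If $r\le b$ and $n\le2^{b-2}$, every estimator has $\mathrm E\,\mathrm{Err}\ge\sqrt{r/b}/900$ on some member.*

*(b) For every $\delta\in(0,1/2)$ there is $L$ such that the following holds when $r\ge Lb$ and $n\le\delta2^b$. Every member satisfies*
$$\mathrm E\big(|\tau(\mathbf V)-(Y_1-Y_0)|\;\big|\;T=1\big)\le\delta,$$
*but every estimator has, on some member,*
$$\mathrm E\big(|\hat\tau(\mathbf V)-\tau(\mathbf V)|\;\big|\;T=1\big)\ge\tfrac12-\delta.$$

In part (b), the true CCCE nearly determines the individual effect. Yet no estimator improves by more than $\delta$ on the error $1/2$ guaranteed by always answering $1/2$.

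The reason is that a monotone probability can hide an arbitrary table of perturbations of size $b^{-1/2}$, one for each covariate profile. Hiding a table in a layer of the cube is a standard device in learning theory [Kearns et al., 1994]. In our family these perturbations change no interventional effect on $Y$. Attribution, however, must decide whether an individual's mediator count is high because of the profile or because of the individual's own noise. With about $b$ mediators, both explanations have size $\sqrt b$.

**Corollary 1.** *With complete evidence on $\mathcal N(b,r)$, $\lceil3600\cdot2^p/\varepsilon^2\rceil$ records suffice for expected error $\varepsilon$. For every $\alpha\in(0,1/2)$ and all large $p$, there are $b,r$ with $b+r+1=p$ for which worst-case expected error below $\sqrt\alpha/1300$ requires more than $2^{(1-\alpha)p}$ records.*

## 6 CONCLUDING REMARKS

For positive, monotone and unconfounded binary models, we have shown that an accurate fit of the joint distribution gives accurate individual attribution. The guarantee depends on overlap but not on the number of variables, and it yields the minimax rate in the range of Theorem 4. Without sparsity, adding mediators to the evidence can raise the sample size from subexponential to exponential.

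Two questions remain open. Our bounds for sparse graphs need not match when the target error is much larger than $1/\sqrt d$. We also do not determine the sample complexity on $\mathcal N(b,r)$ at fixed accuracy when $r$ is much smaller than $b$.

---

# SUPPLEMENTARY MATERIAL

## A PROOFS OF THE LEMMAS

**Lemma 1.** By Assumptions 1 and 2, $P_j$ is nondecreasing for $j\le p+1$. So the threshold model of $P$ also satisfies both assumptions.

In either model, induction shows that setting $\mathbf X_{\mathbf S}$ to 0 can only lower $(\mathbf X,Y)$, and setting it to 1 can only raise it. The factual and counterfactual inputs of each mechanism are therefore ordered. For inputs $\mathbf a\preceq\mathbf a'$, the two outputs are $(1,1)$, $(0,1)$ or $(0,0)$, with probabilities $P_j(\mathbf a)$, $P_j(\mathbf a')-P_j(\mathbf a)$ and $1-P_j(\mathbf a')$. Finally, $\mathbf Z$ is generated from the factual values with independent noise. Hence $(\mathbf V,Y_t)$ has the same law in both models. □

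**Lemma 2.** Both laws in (a) are mixtures of the uniform laws on the disjoint boxes $\mathrm{Box}_B(\mathbf v)$, with weights $A(\mathbf v)$ and $B(\mathbf v)$. This proves (a).

For (b), let $\mathbf u\in\mathrm{Box}_A(\mathbf v)$, $\alpha=A_j(\mathbf v_{<j})$ and $\beta=B_j(\mathbf v_{<j})$. The $j$th coordinate of $\Phi_{AB}(\mathbf u)$ is
$$u_j\frac\beta\alpha\quad\text{if }v_j=1,\qquad 1-(1-u_j)\frac{1-\beta}{1-\alpha}\quad\text{if }v_j=0.$$
It is nondecreasing in $\beta$ and equals $u_j$ at $\beta=\alpha$. So both $\mathbf u$ and $\Phi_{AB}(\mathbf u)$ lie between $\Phi_{AA^\wedge}(\mathbf u)$ and $\Phi_{AA^\vee}(\mathbf u)$. Consequently
$$|F\circ\Phi_{AB}-F|\le F\circ\Phi_{AA^\wedge}-F\circ\Phi_{AA^\vee}.$$
Take expectations and apply (a) to each term on the right. □

**Lemma 3.** Let $R'$ be the hybrid that makes the opposite choice at every history. Then $RR'=PQ$ pointwise, so
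$$\sqrt{PR}+\sqrt{QR'}\ge2(PQRR')^{1/4}=2\sqrt{PQ}.$$
Summing and using $H^2(A,B)=2-2\sum\sqrt{AB}$ gives $H^2(P,R)+H^2(Q,R')\le2H^2(P,Q)$. □

## B PROOF OF THEOREM 1

Write $H=H(P,Q)$ and $\Delta=\sqrt{8\kappa_{\mathbf S}}\,H$. In the threshold model of $P$, let $F_t^P(\mathbf u)$ be the value of $Y_t$, and let $P^t$ be the law of $\mathbf V_{-\mathbf S}$ under that intervention. Define $F_t^Q$ and $Q^t$ likewise. Both functions depend only on $\mathbf u_{-\mathbf S}$. By induction along the causal order, $F_t^P$ is nonincreasing.

*Step 1: hybrids under intervention.* Let $B$ be a hybrid of $P^t$ and $Q^t$. Extend its choices to a hybrid $R$ of $P$ and $Q$ that uses $P_j$ for all $j\in\mathbf S$. For records whose entries in $\mathbf S$ all equal $t$, we have $P^t=w_tP$ and $B=w_tR$. By Cauchy–Schwarz and Lemma 3,
$$\mathrm{TV}(P^t,B)=\sum w_t(P-R)_+\le2\sum w_t\sqrt P\,|\sqrt P-\sqrt R|\le\Delta.$$
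This includes the case $B=Q^t$.

*Step 2: potential outcomes.* Let $\Psi=\Phi_{P^tQ^t}$, so that $F_t^Q\circ\Psi=F_t^P$. By Lemma 2(a), Lemma 2(b) and Step 1,
$$\Pr(F_t^P\ne F_t^Q)\le\Delta+\Pr(F_t^P\circ\Psi\ne F_t^Q\circ\Psi)=\Delta+\Pr(F_t^P\circ\Psi\ne F_t^P)\le3\Delta.$$

*Step 3: complete evidence.* Let $\Phi=\Phi_{PQ}$. Given $\mathbf U\in\mathrm{Box}_P(\mathbf v)$, the point $\Phi(\mathbf U)$ is uniform on $\mathrm{Box}_Q(\mathbf v)$. Therefore
$$\sum_{\mathbf v}P(\mathbf v)|\tau_Q(\mathbf v)-\tau_P(\mathbf v)|\le\sum_{t=0}^1\Pr(F_t^Q\circ\Phi\ne F_t^P).$$
Lemma 2(a) and Step 2 give $\Pr(F_t^Q\circ\Phi\ne F_t^P\circ\Phi)\le3\Delta+H$. Lemmas 2(b) and 3 give $\Pr(F_t^P\circ\Phi\ne F_t^P)\le2\sqrt2H$. So the right side is at most $6\Delta+(2+4\sqrt2)H$.

*Step 4: arbitrary evidence.* Since $\sum_{\mathbf v\supseteq\mathbf w}Q(\mathbf v)\{\tau_Q(\mathbf v)-\tau_Q(\mathbf w)\}=0$, we have
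$$\begin{aligned}P(\mathbf w)\{\tau_P(\mathbf w)-\tau_Q(\mathbf w)\}={}&\sum_{\mathbf v\supseteq\mathbf w}P(\mathbf v)\{\tau_P(\mathbf v)-\tau_Q(\mathbf v)\}\\&+\sum_{\mathbf v\supseteq\mathbf w}\{P(\mathbf v)-Q(\mathbf v)\}\{\tau_Q(\mathbf v)-\tau_Q(\mathbf w)\}.\end{aligned}$$
As $|\tau_Q|\le1$, the second sums contribute at most $4\,\mathrm{TV}(P,Q)\le4H$ in total. By Lemma 1,
$$\mathrm{Err}(\tau_Q)\le(12\sqrt{2\kappa_{\mathbf S}}+6+4\sqrt2)H\le30\sqrt{\kappa_{\mathbf S}}\,H.\qquad\square$$

## C PROOFS OF THEOREMS 2 AND 3

**Theorem 2.** By Theorem 1 and Jensen's inequality, it suffices to bound $\mathrm E\,\mathrm{KL}(P\|\hat Q)$. Both bounds below use standard methods.

(a) If $K\sim\mathrm{Bin}(N,\theta)$, then $\mathrm E(K+1)^{-1}\le\{(N+1)\theta\}^{-1}$. For $\hat\theta=(K+1)/(N+2)$, this gives
$$\mathrm E\,\mathrm{KL}(\theta\|\hat\theta)\le\mathrm E\Big\{\frac{\theta^2}{\hat\theta}+\frac{(1-\theta)^2}{1-\hat\theta}\Big\}-1\le\frac1{N+1}.$$
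A parent configuration of probability $\rho$ occurs $N\sim\mathrm{Bin}(n,\rho)$ times. In the chain rule it contributes at most $\rho\,\mathrm E(N+1)^{-1}\le1/(n+1)$. There are $\sum_j2^{d_j}$ configurations.

(b) We use progressive mixing [Yang, 2000]. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. For node $j$ and every $I\subseteq\{1,\dots,j-1\}$, fit the add-one estimate with parents $I$ on the first part. Give it prior weight proportional to $m^{-|I|}$. The normalizing constant is $(1+1/m)^{j-1}\le e$.

For $i=0,\dots,n_2$, mix these candidates with weights proportional to the prior times their conditional likelihood on the first $i$ records of the second part. Let $\hat Q_j$ be the average of the $n_2+1$ mixtures.

Add one fictitious record. The product of the successive predictive probabilities equals the prior mixture of the candidate likelihoods. Its log loss thus exceeds that of the candidate with the true parents by at most $1+d_j\log m$. By convexity and part (a), node $j$ contributes at most
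$$\frac{2^{d_j}}{n_1+1}+\frac{1+d_j\log m}{n_2+1}\le\frac4n(2^{d_j}+d_j\log m)$$
to the expected divergence. □

**Theorem 3.** Let $g_t(\mathbf c)=P(Y=1\mid\mathbf c,T=t)=\Pr(Y_t=1\mid\mathbf c)$. These functions are nondecreasing, and $Y_0\le Y_1$. Hence $\tau=(g_1-g_0)/g_1$ when $T=Y=1$, $\tau=(g_1-g_0)/(1-g_0)$ when $T=Y=0$, and $\tau=0$ otherwise.

Expand $g_t=\sum_I\beta_I\chi_I$, where $\chi_I=\prod_{i\in I}(2c_i-1)$. Let $D_i\in[0,\frac12]$ be half the increment of $g_t$ in coordinate $i$. Then
$$\sum_I|I|\beta_I^2=\sum_i\mathrm ED_i^2\le\tfrac12\sum_i\beta_{\{i\}}\le\sqrt b/4,$$
by Cauchy–Schwarz and $\mathrm{Var}(g_t)\le1/4$. For $|I|\le k$, estimate $\beta_I$ by the sample mean of $2\,\mathbf 1\{T=t\}Y\chi_I$, and set the other coefficients to zero. The mean squared error of the resulting $\hat g_t$ is at most
$$\frac{\sqrt b}{4k}+\frac{2(b+1)^k}n\le\frac{\varepsilon^2}4.$$

Clip both estimates to $[0,1]$ and sort them pointwise. This does not increase $e=|\hat g_0-g_0|+|\hat g_1-g_1|$. Substitute them into the formulas for $\tau$, with $0/0=0$. When $T=Y=1$,
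$$g_1|\tau-\hat\tau|=|(1-\hat\tau)(g_1-\hat g_1)-(g_0-\hat g_0)|\le e.$$
Similarly, $(1-g_0)|\tau-\hat\tau|\le e$ when $T=Y=0$. So $\mathrm E\,\mathrm{Err}\le\mathrm Ee\le\varepsilon$. □

## D TWO DEVICES FOR THE LOWER BOUNDS

*Hidden tables.* Let $K\ge1$, and let $\xi$ assign a number $\xi_{\mathbf c}\in[0,1]$ to each $\mathbf c\in\{0,1\}^k$. Write $|\mathbf c|=\sum_ic_i$ and define
$$R_{K,\xi}(\mathbf c)=|\mathbf c|+\xi_{\mathbf c}-k/2+K\sqrt k,\quad\text{clipped to }[0,3K\sqrt k].$$
This function is nondecreasing in $\mathbf c$ for every $\xi$. Call $\mathbf c$ *central* if $\big||\mathbf c|-k/2\big|<K\sqrt k$. No clipping occurs at central profiles. By Chebyshev's inequality, they form a fraction at least $1-1/(4K^2)$ of the cube.

*Positivity.* We construct threshold models in which some conditional probabilities equal 0 or 1. Replace these values by $\eta$ and $1-\eta$. For small $\eta$, this gives Assumption 3 and preserves monotonicity, the graph and $\kappa_{\mathbf S}$.

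The two models agree under all interventions unless some $U_j$ is within $\eta$ of 0 or 1. So their sample laws differ by at most $2mn\eta$ in total variation. We may take $\hat\tau\in[0,1]$, and then
$$\mathrm{Err}(\hat\tau)=\sum_{\mathbf v}\big|\mathrm E[\{\hat\tau(\mathbf v)-(Y_1-Y_0)\}\mathbf 1\{\mathbf V=\mathbf v\}]\big|$$
changes by $O(m\eta)$, as does its restriction to $T=1$. Thus it suffices to prove the bounds at $\eta=0$ with strict slack.

## E PROOF OF THEOREM 4

The upper bounds follow from Theorem 2 with $m=p+1$ and $p\ge6$. For the lower bounds, put $b=\lfloor p/2\rfloor$ and $r=p-b$, and let $0<\gamma\le1/(12\sqrt d)$.

*Step 1: a packing.* We construct a family $\Pi$ of at least two nondecreasing functions $\{0,1\}^b\to[\frac14,\frac12]$, each depending on at most $d-2$ coordinates. Distinct members will satisfy
$$\|\pi-\pi'\|_\infty\le\gamma,\qquad\|\pi-\pi'\|_1\ge\gamma/6,$$
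where the second norm uses the uniform distribution. The size of $\Pi$ will not depend on $\gamma$.

For the first family, use the first $k=d-2$ coordinates and set $\pi=\frac14+R_{1,\xi}/(12\sqrt k)$. Let $\xi$ take values in $\{0,12\gamma\sqrt k\}$ on the $N\ge\frac342^k$ central profiles, and let it vanish elsewhere. A greedy choice and Hoeffding's inequality give at least $e^{N/8}$ tables that pairwise differ in at least $N/4$ places. This family has the required properties, and $\log|\Pi|\ge3\cdot2^d/128$.

If $d>\sqrt p$ or $p<2^{16}$, then $d\log p\le5\cdot2^d$ and this family suffices. Otherwise, let $k$ be the odd number in $\{d-3,d-2\}$, and form $k$ disjoint groups of $s=\lfloor b/k\rfloor\ge\sqrt p/4$ coordinates. A word in $\{1,\dots,s\}^k$ selects one coordinate from each group. At most $2^ks^{k/2}$ words lie within distance $k/2$ of a given word. So there are at least $(s/4)^{k/2}$ words at pairwise distance at least $k/2$.

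For each such word, let $\pi$ be $\frac14$ plus $\gamma$ times the majority of the selected coordinates. Two of these majorities share at most half their inputs. In $\pm1$ notation, their correlation is the Fourier weight on subsets of the shared inputs. By symmetry this is at most half the weight at each positive level, and level zero has no weight. They therefore disagree with probability at least $1/4$. This second family has $\log|\Pi|\ge d\log p/32$.

Taking the larger family, $\log|\Pi|$ is at least an absolute constant times $2^d+d\log p$.

*Step 2: the models.* Use the order $(\mathbf C,T,M_1,\dots,M_r)$, with $Y=M_r$. Let $\mathbf C$ be uniform on $\{0,1\}^b$, and independently let $\Pr(T=0)=1/\kappa$, so that $\kappa_{\mathbf S}=\kappa$. Put $M_0=0$. For $\pi_1,\dots,\pi_r\in\Pi$, let
$$\Pr(M_j=1\mid\text{past})=\begin{cases}1,&M_{j-1}=1,\\ 1/(2r),&M_{j-1}=0,\ T=1,\\ \pi_j(\mathbf C)/(2r),&M_{j-1}=0,\ T=0.\end{cases}$$
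These threshold models are monotone and have in-degree at most $d$.

Let $\mathbf v_{j,\mathbf c}$ be the record with $\mathbf C=\mathbf c$ and $T=1$ whose first nonzero mediator is $M_j$. Its probability is at least $2^{-b}/(8r)$. Given this record, the earlier mediators stay zero under $T=0$, the noise of $M_j$ is uniform on $[0,1/(2r)]$, and later noises are unconstrained. Hence
$$\tau(\mathbf v_{j,\mathbf c})=\{1-\pi_j(\mathbf c)\}\rho_j(\mathbf c),\qquad\rho_j(\mathbf c)=\prod_{i>j}\Big\{1-\frac{\pi_i(\mathbf c)}{2r}\Big\}\ge\frac34.$$
With $\hat\pi_j(\mathbf c)=1-\hat\tau(\mathbf v_{j,\mathbf c})/\rho_j(\mathbf c)$, it follows that
$$\mathrm{Err}(\hat\tau)\ge\frac3{32r}\sum_{j=1}^r\|\hat\pi_j-\pi_j\|_1.$$

*Step 3: testing.* Draw the $\pi_j$ independently and uniformly from $\Pi$, and condition on all except $\pi_j$. Then $\hat\pi_j$ is a function of the sample. Two choices of $\pi_j$ give sample laws with divergence at most
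$$\frac n\kappa\cdot\frac{(\gamma/2r)^2}{(1/8r)(3/4)}=\frac{8n\gamma^2}{3\kappa r}.$$
Choose $\gamma=\min\{1/(12\sqrt d),\,(\kappa r\log|\Pi|/64n)^{1/2}\}$. The divergence is then at most $\frac1{16}\log|\Pi|$.

Every test for $\pi_j$ now has average error probability at least $0.3$. This follows from Fano's inequality when $|\Pi|\ge3$, and from Pinsker's inequality when $|\Pi|=2$. The test that selects the member nearest to $\hat\pi_j$ can fail only if $\|\hat\pi_j-\pi_j\|_1\ge\gamma/12$. Thus
$$\mathrm E\,\mathrm{Err}\ge\frac3{32}\cdot0.3\cdot\frac\gamma{12}>\frac\gamma{430}.$$
Since $r\ge p/2$, this proves the lower bound. The first family uses a single graph, which gives the last statement. □

## F PROOFS OF THEOREM 5 AND COROLLARY 1

Given $(\mathbf C,T)$, let the mediators be independent, with success probability $1/2$ if $T=0$ and $a(\mathbf C)\ge1/2$ if $T=1$. Here $a$ is nondecreasing. Let $Y=1$ exactly when $T=1$ or a majority of the mediators equal 1.

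The function $a$ acts only when $T=1$, and then $Y$ ignores the mediators. So the quantities declared to be shared in Theorem 5 do not depend on $a$. This remains true after the perturbation in Section D.

For a treated individual with $a(\mathbf C)=a$, let $N$ be the observed mediator sum and $N_0$ the sum under $T=0$. Given the record, $N_0\sim\mathrm{Bin}(N,1/(2a))$. Since $Y_1=1$ and $Y_0=\mathbf 1\{N_0>r/2\}$,
$$\tau=1-\theta_a(N),\qquad\theta_a(N)=\Pr\{\mathrm{Bin}(N,1/(2a))>r/2\}.$$

We will build $a$ from a table $\xi$ with independent random entries. Even with adaptive experiments, the likelihood involves only the entries at profiles that occur in the sample. At every unseen profile, the posterior of $\xi_{\mathbf c}$ therefore equals its prior.

**Part (a).** Let the $\xi_{\mathbf c}$ be fair bits. Set $\gamma=1/(36\sqrt b)$ and $a=\frac23+\gamma R_{1,\xi}\in[\frac23,\frac34]$, and put $x=\gamma\sqrt r\le1/36$. The unseen central profiles have probability at least $\frac34-\frac14=\frac12$.

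At such a profile, there are two equally likely values $a$ and $a'=a+\gamma$. Let $B$ and $B'$ be the corresponding laws of the mediators, and let $g=\theta_a-\theta_{a'}\ge0$. The posterior mean error for a treated individual is at least
$$\tfrac12\sum\min(B,B')\,g\ge\tfrac12\{\mathrm E_{B'}g-\mathrm{TV}(B,B')\max g\}.\tag{1}$$

Let $\mu(z)=\Pr\{\mathrm{Bin}(r,z)>r/2\}$ and $r=2k+1$. For $0\le z\le2\gamma/3$,
$$\mu'(\tfrac12+z)=r\binom{2k}k4^{-k}(1-4z^2)^k\ge\sqrt{r/2}\,(1-x^2).$$
By binomial thinning, and because $a'/(2a)\ge\frac12+2\gamma/3$,
$$\mathrm E_{B'}g=\mu(a'/(2a))-\mu(\tfrac12)\ge0.47x.$$

Products of at most $r$ Bernoulli laws with common parameters $z,z'\in[\frac23,\frac34]$ differ by at most $\sqrt{8r/3}\,|z-z'|$ in total variation, by Pinsker's inequality. Apply this to $a,a'$ and to $1/(2a),1/(2a')$. The second pair lies in the same interval and differs by at most $9\gamma/8$. We obtain $\mathrm{TV}(B,B')\max g\le3x^2$.

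So (1) is at least $x/6$. Averaging over $\mathbf C$ and $T$ gives $\mathrm E\,\mathrm{Err}\ge x/24=\sqrt{r/b}/864$.

**Part (b).** Let $K$ be large, and let the $\xi_{\mathbf c}$ be uniform on $[0,1]$. Set
$$\gamma=\frac1{3K^4\sqrt b},\qquad a=\tfrac12+\gamma R_{K,\xi}\in[\tfrac12,\tfrac12+K^{-3}],\qquad L=9K^{12}.$$
Then $\gamma\sqrt r\ge K^2$ and $\sqrt r\ge K^2$. All probabilities below are conditional on $T=1$, and the constants in $O(\cdot)$ are absolute.

*When $a$ is known.* Consider the guess $G=\mathbf 1\{N/(2a)>r/2\}$ for $Y_0$. If it fails, then $|N_0-r/2|\le\sqrt r/K$ or $|N_0-N/(2a)|\ge\sqrt r/K$. The first event has probability $O(1/K)$, because $N_0\sim\mathrm{Bin}(r,\frac12)$. The second has probability at most $2/K$ by Chebyshev's inequality, because $\mathrm{Var}(N_0\mid N)\le2rK^{-3}$. Therefore, for every table,
$$\mathrm E|\tau-(1-Y_0)|=2\,\mathrm E\,\theta_a(1-\theta_a)\le2\Pr(G\ne Y_0)=O(1/K).\tag{2}$$

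*When $a$ is unknown.* Condition on the sample and on an unseen central profile. Then $a$ is uniform on an interval of length $\gamma$ and independent of $N_0$. By exchangeability, the mediators carry no information about $Y_0$ beyond $N$.

Given $a$ and $N_0$, we have $N-N_0\sim\mathrm{Bin}(r-N_0,2a-1)$. The identity $\int_0^1\binom kiz^i(1-z)^{k-i}dz=1/(k+1)$ yields, for every $i$,
$$\Pr(N=i\mid N_0)\le\frac1{2\gamma(r-N_0+1)}.$$
By Chebyshev's inequality, outside an event of probability $O(K^{-2})$, we have $N_0\le r/2+K\sqrt r$ and $N$ lies in a fixed set of at most $\gamma r+2K\sqrt r+1$ integers. Each value of $Y_0$ has probability $1/2$. So any guess of $Y_0$ from the record, randomized or not, is correct with probability at most
$$\frac12\cdot\frac{\gamma r+2K\sqrt r+1}{\gamma(r-2K\sqrt r)}+O(K^{-2})=\frac12+O(1/K).$$

Guessing $Y_0=0$ with probability $\hat\tau$ shows that $\mathrm E|\hat\tau-(1-Y_0)|\ge\frac12-O(1/K)$. The argument for (2) applies at each profile, so $\mathrm E|\hat\tau-\tau|\ge\frac12-O(1/K)$ there.

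The unseen central profiles have probability at least $1-\delta-1/(4K^2)$. The prior mean error among the treated is thus at least $\frac12-\frac\delta2-O(1/K)$. Taking $K$ large in terms of $\delta$ proves both claims with strict slack. □

**Corollary 1.** Apply Theorem 2(a) to the complete graph, with $\kappa_{\mathbf S}=2$ and $\sum_j2^{d_j}<2^{p+1}$. The expected error is at most $60\sqrt{2^p/n}$.

For the lower bound, choose an odd $r\in[\alpha p/2,\alpha p-3]$ and put $b=p-r-1$. Then $r\le b$ and $b-2\ge(1-\alpha)p$. Theorem 5(a) gives error at least $\sqrt{\alpha/2}/900>\sqrt\alpha/1300$. □
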